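# The Price of Automatic Learning Rates for SGD on Noisy Quadratic Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic learning rate rules such as AutoDrop aim to do in one run what a hand-tuned schedule does. We determine, up to polylogarithmic factors, how closely this is possible for the last iterate of plain SGD on Gaussian noisy quadratic models. We compare an online rule that takes $N\ge T$ steps with the best $T$-step schedule for the same problem. The optimal worst-case ratio of their excess losses is $T/\sqrt N$. An online rule thus loses a factor $\sqrt T$ at equal budgets and needs $T^2$ steps to catch up. If the rates of the best schedule are known to sum to at least $\Lambda\ge1$, the optimal ratio is $T/(N^{3/5}\Lambda^{2/5})$. The lower bounds cover every rule that picks a real scalar learning rate from the observed gradients and nearly exact loss differences. The upper bounds are attained by a rule built on the angle between consecutive epochs. We assume curvature at most one, tuned rates in $[0,1]$, and at most quasi-polynomial dimension and initial loss. The ratios are taken up to an additive noise term that vanishes as $T$ grows.

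## 1 Introduction

The learning rate schedule is one of the most expensive parts of a training procedure to tune. Many methods therefore try to choose it during training, from the behavior of the run itself. AutoDrop (Teng et al., 2021) tracks the angle between the parameter displacements of consecutive epochs and lowers the rate when this angle saturates. Its authors motivate the rule on a noisy quadratic model and report that it matches or improves on manual schedules. Their convergence theorem concerns a surrogate in which the angle follows a prescribed curve, and it makes no comparison with a tuned schedule.

This paper asks how close any such rule can come to the best schedule for the problem at hand.

**Definition 1 (Online rule).** An online rule with budget $N$ runs
$$x_t=x_{t-1}-\alpha_tg_t,\qquad t=1,\dots,N,$$
where $g_t$ is a stochastic gradient at $x_{t-1}$, and returns $x_N$. The rate $\alpha_t\in\mathbb R$ is any measurable function of $g_1,\dots,g_t$ and private randomness.

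We answer the question for the noisy quadratic model, under the assumptions of Section 3. The *price* is the smallest worst-case ratio between the excess loss of an online rule and that of the best $T$-step schedule, up to a small additive term (Corollary 1). Ignoring polylogarithmic factors, we obtain the following.

| Sum of the best schedule's rates | Price with $N\ge T$ steps | Price at $N=T$ | Steps to catch up |
|---|---|---|---|
| unknown | $T/\sqrt N$ | $\sqrt T$ | $T^2$ |
| at least $\Lambda\ge1$ | $T/(N^{3/5}\Lambda^{2/5})$ | $(T/\Lambda)^{2/5}$ | $T^{5/3}/\Lambda^{2/3}$ |

No diagnostic can therefore replace tuning on all of these problems, and inner products involving epoch displacements already achieve the optimal price. The polynomial loss arises because a run cannot go back: one saved checkpoint reduces the price to a polylogarithm.

Section 2 reviews earlier work, Section 3 introduces the model and explains the exponents, Section 4 gives the algorithm, Section 5 states the theorems, and Section 6 concludes. The Supplement contains the proofs.

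## 2 Related Work

We group earlier work into four categories.

*Diagnostic-based methods* lower the rate when the run appears stationary. They use inner products of successive gradients (Kesten, 1958; Pflug, 1983), fluctuation-dissipation relations (Yaida, 2019), the distance travelled (Pesme et al., 2020), or angles between epochs (Teng et al., 2021). Pesme et al. prove that Pflug's test fails on quadratics. Our lower bound applies to all of these triggers when they drive plain SGD.

*Greedy and hypergradient methods* optimize the rate locally (Schaul et al., 2013; Baydin et al., 2018). Wu et al. (2018) show on the noisy quadratic model that short horizons bias the rate downward. Our obstruction does not depend on how the rule is designed.

*Parameter-free methods* match the worst-case bound of tuned SGD up to logarithms (Carmon and Hinder, 2022; Ivgi et al., 2023). Carmon and Hinder (2024) study the price of adaptivity relative to such minimax bounds. Our benchmark is the actual loss of the best schedule on each problem, which can be much smaller. Kornowski and Shamir (2026) bound the cost of an unknown horizon, whereas our rules know the horizon.

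*Schedule design for quadratics* includes step decay (Ge et al., 2019), schedules computed from the spectrum (Pan et al., 2022), and optimal schedules under power laws (Li et al., 2026; Bordelon and Mori, 2026). Defazio et al. (2023) and Luo et al. (2025) design schedules from earlier runs. These works use problem parameters or additional runs. To our knowledge, the price of having neither was not known.

Our hard problems use the tridiagonal chain of Nesterov (2004) and hiding by random rotation, as in Woodworth and Srebro (2016). Our algorithm uses warm restarts of the rate (Loshchilov and Hutter, 2017), geometric decay (Ge et al., 2019), and the epoch statistic of Teng et al. (2021).

## 3 Motivating Example

**Definition 2 (Noisy quadratic model).** The stochastic gradient at $x$ is $A(x-c)$, with a fresh $c\sim\mathcal N(x^*,\Sigma)$ in $\mathbb R^d$. Here $0\prec A\preceq I$, and $A$ and $\Sigma$ are diagonal in a common, unknown orthonormal basis. Put
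$$F(x)=(x-x^*)^\top A(x-x^*),\qquad \sigma^2=\|A\Sigma\|>0 .$$

Thus $F$ is twice the excess loss, and the gradient noise has covariance $S=A^2\Sigma\preceq\sigma^2A$. The tuned benchmark is
$$R^*=\min_{\alpha\in[0,1]^T}\mathbb E F(x_T).$$
Let $\mathcal P(T,\Lambda)$ be the class of problems with $d\le T^{\log T}$ and $F(x_0)\le T^{\log T}\sigma^2$ for which some minimizing schedule has $\sum_t\alpha_t\ge\Lambda$. The last condition is vacuous for $\Lambda=0$. Define
$$\rho=\begin{cases}T/\sqrt N,&\Lambda=0,\\ T/(N^{3/5}\Lambda^{2/5}),&1\le\Lambda\le T.\end{cases}$$

Two properties explain this quantity. We describe them informally here, ignoring logarithms.

- **(P1) Training cannot be undone.** Suppose $n$ noisy coordinates of curvature $\beta$ start at their optimum, with $\sigma=1$. Once the rates sum to $1/\beta$, these coordinates carry a loss of at least $n/N$, whatever rates follow.
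- **(P2) A run does not reveal how much loss remains.** Before the rates sum to $1/\beta$, a gradient of norm $\gamma$ can stand for a remaining loss of $\gamma^2/\beta$ or of $\gamma^2T$.

In the first case of (P2), the tuned schedule uses only its required total rate $\Lambda$ and has loss $\gamma^2/\beta+n\beta^2\Lambda^2/T$. In the second case it trains fully and has loss $n/T$. An online rule must commit before it can tell the cases apart, so it suffers one of the ratios
$$\frac{n/N}{\gamma^2/\beta+n\beta^2\Lambda^2/T},\qquad \frac{\gamma^2T}{n/T}.$$
Maximizing the smaller ratio over $\gamma$ and $\beta\le1$ gives $\rho$.

To attain this ratio, a rule must measure the damage in (P1) as it occurs. The angle between epochs does this. Take $x^*=0$. In each coordinate, an epoch with fixed rates in $[0,1]$ maps $Y$ to $PY+e$, where $P\in[0,1]$ and $e$ is fresh centered noise. Two such epochs have displacements $s=-(1-P)Y+e$ and $s'=-(1-P)(PY+e)+e'$. Summing over coordinates gives
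$$-\mathbb E[\langle s,s'\rangle\mid Y]=\sum(1-P)\operatorname{Var}e-\sum P(1-P)^2Y^2.\tag{1}$$
For one-step epochs at stationarity, this is the inner product formula in Theorem 1 of Teng et al. (2021). We use it away from stationarity. The second sum only makes the angle more acute, so persistently obtuse angles certify injected noise.

## 4 Algorithm

The algorithm takes $x_0,T,N,\Lambda$ as input. It does not know $A$, $\Sigma$ or $\sigma$. Set
$$\ell=\lceil\log^2T\rceil,\quad J=2\ell,\quad\lambda=\ell^5/N,\quad m=\lfloor N/\ell^4\rfloor,\quad \tau_j=2^{j-J}\,\frac{(1-1/\ell)T}{4\ell}.$$
Define a nondecreasing sequence of rates by
$$r_0=\tau_0,\qquad h_p=\min\{1,\lambda r_{p-1}\},\qquad r_p=r_{p-1}+h_p .$$
Let $n_j$ be the first $p$ with $r_p\ge\tau_j$. An *epoch of level $j$* uses the rates $h_{n_j},\dots,h_1$, in that order. It is a short decaying schedule whose rates sum to about $\tau_j$.

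> **Algorithm 1.** Set $X_0=x_0$. For $j=1,\dots,J$:
>
> 1. At $X_{j-1}$, with rate zero, collect $\ell$ *probes*, each the average of $m$ fresh gradients.
> 2. Run $2\ell$ epochs of level $j$. Call their displacements $s_1,\dots,s_{2\ell}$ and the final point $X_j$.
> 3. Compute
> $$\kappa_j=\min_{l\le\ell}\frac{-\langle s_{2l-1},s_{2l}\rangle}{\tau_j},\qquad G_{ij}=\max_{g\text{ a probe at }X_i}\ \max_{l\le 2\ell}|\langle g,s_l\rangle|\quad(0\le i<j).$$
> 4. Leave the loop if
> $$\min_{i<j}G_{ij}\le\frac{\rho N}{T^2}\max\{\tau_j,1/\tau_j\}\,\kappa_j .$$
>
> Use rate zero for all remaining steps.

The statistic $\kappa_j$ is positive only when all $\ell$ angles exceed $90^\circ$, and it measures the noise injected at level $j$. The statistic $G_{ij}$ bounds what further training could gain. Taking the probes from an earlier checkpoint prevents newly injected noise from being mistaken for a reason to continue.

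## 5 Theory

Throughout, $T$ exceeds an absolute constant, $N\ge T$, and $\Lambda\in\{0\}\cup[1,T]$. We write $u\lesssim v$ for $u\le(\log T)^Cv$ with an absolute constant $C$.

### 5.1 Lower bound for all online rules

The lower bound allows more information than Definition 1. The rule may know $\sigma$. After each step it may also receive a *loss report*: $F(x_t)-F(x_0)$ plus independent Gaussian noise of standard deviation $\sigma^2T^{-10}$. This covers rules that watch for a plateau in the loss.

**Theorem 1.** Suppose $\rho\ge\ell$. For every online rule with budget $N$, even with loss reports, there is a problem in $\mathcal P(T,\Lambda)$ of dimension $O(N^4)$ on which, with probability at least $0.4$,
$$F(x_N)\gtrsim\rho\,(R^*+\sigma^2).$$
If $\Lambda\ge1$, the problem also satisfies $R^*\lesssim F(x_0)/T$.

The last statement shows that a polynomial price persists on problems where tuned training removes almost all of the initial loss.

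### 5.2 Analysis of Algorithm 1

**Theorem 2.** Suppose $\rho\ge1$. Algorithm 1 is an online rule with budget $N$ and rates in $[0,1]$. On every problem in $\mathcal P(T,\Lambda)$, with probability at least $1-1/T$,
$$F(x_N)\lesssim\rho\left(R^*+\frac{\sigma^2}{T}+\frac{\rho\sigma^2}{N}\right).$$

Since $\rho/N\le1/\sqrt T$, the two theorems match.

**Corollary 1.** Let $\rho^*$ be the infimum of the numbers $r$ for which some online rule with budget $N$ achieves $F(x_N)\le r(R^*+\sigma^2/\sqrt T)$ with probability at least $2/3$ on every problem in $\mathcal P(T,\Lambda)$. If $\rho\ge\ell$, then $\rho\lesssim\rho^*\lesssim\rho$.

A standard validation argument shows what changes when the run may go back.

**Proposition 1.** There is a method that takes $T$ SGD steps, keeps one saved checkpoint, and returns a point $X$ with $F(X)\lesssim R^*+\sigma^2/T$, with probability at least $1-1/T$, on every problem in $\mathcal P(T,0)$.

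## 6 Conclusions

On noisy quadratic models, choosing the learning rate of plain SGD online has a polynomial worst-case price. We found its exponents and attained them with a rule based on angles between epochs.

The hard problems are high-dimensional and specially constructed, so Theorem 1 does not contradict the empirical success of AutoDrop. It also does not cover momentum, per-coordinate rates, iterate averaging (which the full AutoDrop method includes), or knowledge of the minimum loss. Algorithm 1 is designed for the worst case, and we have not optimized its logarithmic factors or tested it. The price with momentum and the price in low dimension remain open.

---

# Supplementary Material

## A Preliminaries

The letters $c,C$ denote positive absolute constants, and $o(1)$ refers to $T\to\infty$. Note that $\rho\ge1$ implies $N\le T^2$. We use three standard facts.

- **(G1)** If $Z$ is a polynomial of degree at most two in Gaussian variables, then $|Z-\mathbb EZ|\le\ell\sqrt{\operatorname{Var}Z}$ with probability at least $1-2e^{-c\ell}$. Also $\Pr(Z\le\mathbb EZ)\ge c$. Both follow from hypercontractivity (Janson, 1997, Chapters 5–6).
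- **(G2)** For $n\ge N$, the singular values of an $n\times N$ standard Gaussian matrix lie in $[\sqrt n-2\sqrt N,\sqrt n+2\sqrt N]$ with probability at least $1-2e^{-N/2}$ (Davidson and Szarek, 2001).
- **(G3)** The Gram matrix of its columns has the Wishart density, proportional to $(\det W)^{(n-N-1)/2}e^{-\operatorname{tr}W/2}$ on positive definite matrices.

Consider one coordinate, with $x^*=0$. Let $a$ and $\nu\le\sigma^2$ be the corresponding eigenvalues of $A$ and $A\Sigma$. For rates $\alpha_1,\dots,\alpha_k$ put
$$P=\prod_t(1-\alpha_ta),\qquad w_t=\alpha_ta\prod_{u>t}(1-\alpha_ua),\qquad V=\sum_tw_t^2 .$$
Telescoping gives, for arbitrary real rates,
$$\prod_{u>t}(1-\alpha_ua)=1-\sum_{u>t}w_u .\tag{2}$$
For deterministic rates, the final iterate has mean $Px_0$ and variance $\nu V/a$. The coordinate therefore contributes $ax_0^2P^2+\nu V$ to $\mathbb EF$. If the rates lie in $[0,1]$ and sum to $\tau$, then
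$$0\le P\le e^{-a\tau},\qquad \tfrac12\min\{1,a\tau\}\le1-P\le a\tau,\qquad (1-P)^2/k\le V\le\max_t\alpha_ta .\tag{3}$$

## B Proof for Theorem 1

**The problems.** Set
$$n=N^4,\quad\beta=\frac{\rho^2N}{T^2},\quad\gamma^2=\frac{\rho n}{T^2},\quad\varepsilon=\frac\ell T,\quad\upsilon=T^{-100}.$$
The definition of $\rho$ and the assumption $\rho\ge\ell$ give
$$3\varepsilon\le\beta\le1,\qquad\Lambda\le T/\ell^{5/2},\qquad\frac{\gamma^2}{\beta}=\frac n{\rho N},\qquad\frac{\beta^2\Lambda^2}{T}\le\frac1{\rho N}.$$
Start from $x_0=0$. For $b\in\{0,1\}$, problem $b$ is the direct sum of the following blocks.

- The *bulk* has dimension $n$, with $A=S=\beta I$ and minimizer $0$.
- The *chain* has dimension $2\ell$, with $S=\upsilon I$ and mean gradient $A_bx-\gamma e_1$. With $\mathcal L$ the Laplacian of the path on $2\ell$ vertices,
$$A_1=\tfrac\beta8\mathcal L+\varepsilon I,\qquad A_0=A_1+\tfrac\beta8e_{2\ell}e_{2\ell}^\top .$$
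Both matrices are tridiagonal with spectrum in $[\varepsilon,\beta]$. The first $\ell$ coordinates are the *head* and the others are the *tail*.
- The *mask* has dimension $n$, with $A=\varepsilon I$, $S=\upsilon I$ and minimizer $0$.
- If $\Lambda\ge1$, there is one more coordinate, with no noise, curvature $1/(2\Lambda)\ge\varepsilon$ and initial loss $n$.

The tail and the mask together form the *hidden block*. We rotate it by a Haar-distributed orthogonal matrix $O$. For each $b$ and $O$, the matrices $A$ and $S$ commute, $\sigma=1$, and $F(x_0)\le n+\gamma^2/\varepsilon\le2n$.

**Step 1: the tuned losses.** By (3), the noise in the chain and the mask contributes at most $1$ under any schedule in $[0,1]^T$.

For $b=0$, use the constant rate $\ell\Lambda/T$. The extra coordinate contributes at most $ne^{-\ell}\le1$, and the bulk contributes at most $n\beta^2\ell^2\Lambda^2/T$. The $(1,1)$ entry of $(\mathcal L+e_{2\ell}e_{2\ell}^\top)^{-1}$ is $2\ell$. So the initial loss of the chain is at most $16\ell\gamma^2/\beta$, and the loss of its mean never increases.

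For $b=1$, use rate $1$ for $\lceil T/2\rceil$ steps and rate $\ell/(\beta T)$ afterwards. The loss of the mean is at most $e^{-\ell}F(x_0)\le1$. In the bulk, $V\le e^{-\ell/2}+\ell/T$. Hence
$$R_0^*+1\lesssim\frac n{\rho N},\qquad R^*_1+1\lesssim\frac nT.\tag{4}$$

If $\Lambda\ge1$, a schedule whose rates sum to less than $\Lambda$ leaves loss at least $n/4$ in the extra coordinate, so it is not optimal. Both problems therefore lie in $\mathcal P(T,\Lambda)$, and the last statement of the theorem holds.

**Step 2: large rates fail on problem 0.** Define the event
$$\mathcal E=\Big\{\beta^2\sum_t\alpha_t^2\le\frac1{\ell^2N}\Big\}.$$
The final loss in the bulk is $\|\sum_tw_tz_t\|^2$, where the $z_t$ are independent standard Gaussian vectors and the $w_t$ are computed with $a=\beta$. By (G2), with probability $1-o(1)$ this is at least $n\|w\|^2/4$ for all $w$ at once. The adaptivity of the rates is thus irrelevant.

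If $\|w\|^2\le1/(4\ell^2N)$, then $\sum_t|w_t|\le1/2$. By (2), $\beta|\alpha_t|\le2|w_t|$, so $\mathcal E$ holds. Therefore, up to probability $o(1)$,
$$F(x_N)\ge\frac n{16\ell^2N}\quad\text{on }\mathcal E^c.\tag{5}$$

**Step 3: small rates fail on problem 1.** From now on, truncate the rule: as soon as a proposed rate would violate $\mathcal E$, use rate zero forever. Identify $\mathcal E$ with the event that no truncation occurs. This changes neither its probability nor the run on it. The truncated rule always has $\beta\sum_t|\alpha_t|\le1/\ell$.

Write $-\xi_t$ for the gradient noise. The chain iterate is
$$x_t^{\rm chain}=\sum_{u\le t}\alpha_u\Pi_{u,t}\,(\gamma e_1+\xi^{\rm chain}_u),\qquad\Pi_{u,t}=\prod_{u<u'\le t}(I-\alpha_{u'}A_b).\tag{6}$$
The term of degree $p$ in $\Pi_{u,t}$ has norm at most $\ell^{-p}/p!$, and it moves the support of a vector by at most $p$ coordinates. Thus $\|\Pi_{u,t}\|\le2$. The part of $\Pi_{u,t}$ that moves the support by $\ell-1$ or more coordinates has norm below every fixed power of $1/T$.

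Let $\mathcal G$ be the event that $\|\xi_t^{\rm chain}\|\le3\sqrt{\ell\upsilon}$ and $\|\xi_t^{\rm mask}\|\le2\sqrt{n\upsilon}$ for all $t$. It has probability $1-o(1)$. On $\mathcal G$,
$$\|x_t^{\rm chain}\|\le\frac{4\gamma}{\ell\beta},\qquad\|(x^{\rm chain}_t)_{\ell,\dots,2\ell}\|\le\frac{\sqrt\upsilon}\beta,\qquad\|x_t^{\rm mask}\|\le\frac{\sqrt{n\upsilon}}\beta.\tag{7}$$
The first two bounds use only the condition on the chain noise.

The constant unit vector is an eigenvector of $A_1$ with eigenvalue $\varepsilon$. The minimizer has component $\gamma/(\varepsilon\sqrt{2\ell})$ along it. By (7), the iterate covers less than half of this distance. So for $b=1$,
$$F(x_N)\ge\frac{\gamma^2}{8\ell\varepsilon}=\frac{\rho n}{8\ell^2T}\quad\text{on }\mathcal E\cap\mathcal G.\tag{8}$$

The next three steps show that, averaged over $O$,
$$|{\Pr}_0(\mathcal E)-{\Pr}_1(\mathcal E)|=o(1).\tag{9}$$

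**Step 4: removing the loss reports.** Compute each report at the iterate with its hidden block set to zero. By (7), on $\mathcal G$ this shifts the report by at most $Cn\upsilon/\beta\le T^{-90}$. Coupling the reports one at a time shows that probabilities change by at most $NT^{-80}+o(1)$. The new report is a noisy function of the other coordinates, and this function depends on neither $b$ nor $O$. The rule can simulate it, so we may assume there are no reports.

**Step 5: removing the hidden block.** The rule knows its own iterate. Observing the hidden block of $g_t$ is therefore equivalent to observing
$$y_t=\upsilon^{-1/2}(g_t-\varepsilon x_{t-1})^{\rm hidden}=O\,(k_t,z'_t).$$
Here the $z'_t\in\mathbb R^n$ are independent standard Gaussian vectors coming from the mask. The vector $k_t\in\mathbb R^\ell$ is determined by the chain noise and $\alpha_1,\dots,\alpha_{t-1}$. If the chain noise satisfies its condition in $\mathcal G$, then (7) gives $\|k_t\|\le\ell$. The Gram matrix of the $y_t$ is
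$$W=W^0+K^\top K,$$
where $W^0$ is the Gram matrix of the $z'_t$ and $K$ has columns $k_t$.

Condition on all the noise and on the private randomness. Reveal $O$ successively on the Gram–Schmidt vectors of the sequence $(k_t,z'_t)$. Each of these vectors is determined by the images revealed earlier, so its own image is uniform on the unit sphere orthogonal to them. The Gram–Schmidt frame of $(y_t)$ is thus uniform and independent of the noise and the private randomness. Moreover, $y_1,\dots,y_t$ are determined by this frame and the leading $t\times t$ block of $W$.

Define the *blind experiment* by giving the rule the vectors built from the frame and $W^0$, in place of $W$. To compare the two experiments, fix the frame, the private randomness, the bulk noise, and chain noise satisfying its condition in $\mathcal G$. Then $\mathcal E$ is the same set of Gram matrices in both experiments.

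Also, $k_t$ is now a function of the leading $(t-1)\times(t-1)$ block of $W$. Extend this function to all symmetric matrices by using rate zero once a leading block fails to be positive definite. The map
$$W\mapsto W-K(W)^\top K(W)$$
shifts row $t$ of the lower triangle by a function of the earlier rows. It is therefore a bijection that preserves Lebesgue measure. Put $q=n-N-1$. By (G3), the density of $W$ divided by the density of $W^0$ equals
$$\det(I-KW^{-1}K^\top)^{q/2}\,e^{\|K\|_F^2/2}$$
wherever $W\succ K^\top K$.

By (G2), the set $\{\|W/q-I\|\le C\sqrt{N/n}\}$ has probability $1-o(1)$ under the law of $W^0$. Since $\|K\|_F^2\le N\ell^2$, on this set we have $W\succ K^\top K$, and the logarithm of the ratio is
$$O\big(N\ell^2\sqrt{N/n}+N^2\ell^4/n\big)=o(1).$$
So for each $b$, passing to the blind experiment changes $\Pr_b(\mathcal E)$ by $o(1)$.

**Step 6: comparing the blind experiments.** In a blind experiment, $\alpha_t$ does not depend on the tail noise at time $t$. Hence $M_t=\sum_{u\le t}\alpha_u\xi_u^{\rm tail}$ is a martingale. Doob's inequality and the truncation give
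$$\mathbb E\max_t\|M_t\|^2\le\frac{4\ell\upsilon}{\ell^2\beta^2N}.$$
Let $p_t$ be the part of (6) driven by the tail noise. Then $p_t=M_t-\sum_{u\le t}\alpha_uA_bp_{u-1}$, so $\max_t\|p_t\|\le2\max_t\|M_t\|$.

The rest of (6) is driven from the head and must travel at least $\ell$ coordinates to reach coordinate $2\ell$. Its second moment there is below every fixed power of $1/T$. Consequently
$$\mathbb E\,(x^{\rm chain}_t)_{2\ell}^2\le\frac{C\upsilon}{\ell\beta^2N}.$$

Record the frame, $W^0$, the private randomness, the bulk noise and all chain gradients. The rates and the chain iterates are the same functions of this record for both values of $b$. Given the past, the chain gradient has law $\mathcal N(A_bx^{\rm chain}_{t-1}-\gamma e_1,\upsilon I)$. By the chain rule, the Kullback–Leibler divergence between the two records is
$$\sum_{t\le N}\frac{(\beta/8)^2\,\mathbb E(x^{\rm chain}_{t-1})_{2\ell}^2}{2\upsilon}\le\frac C\ell .$$
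Pinsker's inequality proves (9).

By (9), either $\Pr_0(\mathcal E^c)$ or $\Pr_1(\mathcal E)$ is at least $1/2-o(1)$. The same then holds for some fixed $O$. Combining (4) with (5) in the first case, or with (8) in the second, proves the theorem. ∎

## C Proof for Theorem 2

Take $x^*=0$ and work in the common eigenbasis. Sums without an index run over coordinates. Define
$$B(\tau)=\sum ax_0^2e^{-2a\tau},\qquad D(\tau)=\sum\nu\min\{1,a\tau\}^2,$$
$$v_j=D(\tau_j)/N,\qquad\zeta=\sigma^2/N,\qquad\bar R=R^*+\sigma^2/T.$$
The function $D$ is nondecreasing. It satisfies $D(u\tau)\le u^2D(\tau)$ for $u\ge1$, and $D(\tau)=\tau^2D(1)$ for $\tau\le1$. Fix an optimal schedule whose rates sum to $\Lambda^*\ge\Lambda$. By (3),
$$D(\Lambda^*)\le4TR^*.\tag{10}$$

We analyze the run that completes all $J$ levels. Its rates are deterministic, so its iterates are jointly Gaussian. Algorithm 1 returns one of its checkpoints.

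Let $\Delta_j$ be the sum of the rates in an epoch of level $j$, and let $P_j,V_j$ be the factors of that epoch from Section A. Let $U_j=2\ell\sum_{1\le i\le j}\Delta_i$ be the sum of all rates up to $X_j$. Since $\tau_j-\tau_0\le\Delta_j\le(1+\lambda)\tau_j$ and $\tau_0\le e^{-\ell}$, for $j\ge1$ we have
$$\tfrac12\tau_j\le\Delta_j\le2\tau_j,\qquad\ell\tau_j\le U_j\le5\ell\tau_j,\qquad(1-\tfrac2\ell)T\le U_J\le(1-\tfrac1{2\ell})T.$$
Every iterate $Y$ from $X_j$ onward satisfies $F(\mathbb EY)\le B(U_j)$.

Below, "w.h.p." means with failure probability at most $Ce^{-c\ell}$. We use polylogarithmically many such events, so all hold together with probability at least $1-1/T$. We state four lemmas and prove them after the theorem.

**Lemma 1.** Let $e$ and $s$ be the fresh noise and the displacement of an epoch of level $j$. Let $Y$ be any epoch boundary up to $X_j$. In each coordinate,
$$V_j\lesssim\frac{\min\{1,a\tau_j\}^2}N,\qquad\operatorname{Var}Y\le\frac{\operatorname{Var}e}{1-P_j^2},\qquad\operatorname{Var}s\le2\operatorname{Var}e=\frac{2\nu V_j}a.$$
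The last bound also holds given any $X_i$ with $i<j$. Moreover, $F(Y-\mathbb EY)\lesssim v_j$ in expectation and w.h.p.

**Lemma 2.** There is a deterministic $j^*\in\{0,\dots,J\}$, with $j^*=0$ or $U_{j^*}\ge1$, such that
$$B(U_{j^*})+D(U_{j^*})/T+v_{j^*}\lesssim\bar R.$$

**Lemma 3.** For $j\ge1$, w.h.p. $\kappa_j\lesssim v_j$ and
$$v_j-v_{j-1}\lesssim\max\{\kappa_j,0\}+B(U_{j-1})+\zeta+\sqrt{\zeta v_j}.$$

**Lemma 4.** For $i<j$ and $Z=\mathbb E[X_j\mid X_i]$, w.h.p.
$$\tau_j\|AZ\|^2\lesssim G_{ij}\lesssim F(X_i)+\zeta+\sqrt{\zeta v_j}.$$

**Proof for Theorem 2.** At most $U_J$ steps have rate $1$. Each of the $4\ell^2$ epochs has at most $C\ell/\lambda$ other steps, because each such step multiplies $r_p$ by $1+\lambda$. Probes at all $J+1$ checkpoints take at most $3N/\ell^2$ steps. The total is at most $U_J+CN/\ell^2\le N$.

Let $X_k$ be the output. Lemmas 1 and 2 give $F(X_{j^*})\lesssim\bar R$, which settles the case $k=j^*$.

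*Case $k<j^*$.* Put $U=U_{j^*}$, so that $\max\{1,\tau_k\}\le U\le T$. The test succeeded at level $k$ for some $i<k$. With $Z=\mathbb E[X_k\mid X_i]$, Lemmas 2–4 give
$$\|AZ\|^2\lesssim\frac\rho{T^2}\,\frac{D(\tau_k)}{\min\{1,\tau_k^2\}}=\frac\rho{T^2}D(\max\{1,\tau_k\})\lesssim\frac{\rho\bar R}T.$$
We have $Z=QX_i$ for a deterministic diagonal matrix $0\preceq Q\preceq I$. Since $1\le2aU+e^{-2aU}$,
$$F(Z)\le2U\|AZ\|^2+2B(U)+2F(X_i-\mathbb EX_i)\lesssim\rho\bar R.$$
Also $X_k-Z=(X_k-\mathbb EX_k)-Q(X_i-\mathbb EX_i)$, so $F(X_k-Z)\lesssim v_k\lesssim\bar R$. Hence $F(X_k)\lesssim\rho\bar R$.

*Case $k>j^*$.* We claim that for $j^*<j<k$,
$$v_j-v_{j-1}\lesssim\rho\big(\bar R+\sqrt{\zeta v_j}\big).\tag{11}$$
Put $\tau^\circ=T^2/(\rho^2N)$. The test failed at level $j$, so
$$\kappa_j\le\frac{\rho\,\tau^\circ}{\max\{\tau_j,1/\tau_j\}}\,G_{j^*j}.$$
If $\max\{\tau_j,1/\tau_j\}\ge\tau^\circ$, then Lemmas 3 and 4 give (11). This always applies when $\Lambda=0$, since then $\tau^\circ=1$.

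Otherwise $\Lambda\ge1$ and $\tau_j<\tau^\circ=\Lambda(N/\Lambda)^{1/5}$. By (10),
$$v_j\le(N/\Lambda)^{2/5}D(\Lambda)/N\le4\rho R^*,$$
and (11) holds again.

Summing (11) over at most $J$ levels gives $v_{k-1}\lesssim\rho\bar R+\rho\sqrt{\zeta v_{k-1}}$. Hence $v_{k-1}\lesssim\rho\bar R+\rho^2\zeta$. Since $v_k\le4v_{k-1}$,
$$F(X_k)\le2B(U_{j^*})+2F(X_k-\mathbb EX_k)\lesssim\rho\bar R+\rho^2\zeta .\qquad∎$$

### C.1 Proof for Lemma 1

Using $h_p\le\lambda r_{p-1}$, $ah_p\le1$ and $ar_0\le1$,
$$V_j\le\lambda\sum_{p\le n_j}h_pr_{p-1}a^2e^{-2a(r_{p-1}-r_0)}\le C\lambda\int_0^{2\tau_j}ra^2e^{-2ar}\,dr\le C\lambda\min\{1,a\tau_j\}^2.$$
The variance of $Y$ is at most the sum of the fresh variances of the preceding epochs, of which there are at most $4\ell^2$. This gives $\mathbb EF(Y-\mathbb EY)\lesssim v_j$. The standard deviation of this positive quadratic form is at most $\sqrt2$ times its mean, so (G1) gives the same bound w.h.p.

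The ratio $V_j/(1-P_j^2)$ is the weighted average of $h_pa/(2-h_pa)$ over $p\le n_j$, with weights
$$h_pa(2-h_pa)\prod_{p'<p}(1-h_{p'}a)^2 .$$
The weights do not depend on $j$, and the averaged terms are nondecreasing in $p$. So the ratio is nondecreasing in $j$.

An epoch maps $\operatorname{Var}Y$ to $P_j^2\operatorname{Var}Y+\operatorname{Var}e$. Induction over epochs now gives $\operatorname{Var}Y\le\operatorname{Var}e/(1-P_j^2)$. For an epoch that starts at $Y$,
$$\operatorname{Var}s=(1-P_j)^2\operatorname{Var}Y+\operatorname{Var}e\le2\operatorname{Var}e.$$
Conditioning on a jointly Gaussian vector does not increase variances. ∎

### C.2 Proof for Lemma 2

Let $P^*$ be the contraction factor of the optimal schedule, so that $\sum ax_0^2P^{*2}\le R^*$.

If $\Lambda^*\le1/2$, then $P^*\ge1/2$ and $B(0)\le4R^*$. Also $v_0\le d\sigma^2\tau_0^2/N\le\zeta$. Take $j^*=0$.

Otherwise, let $j^*$ be the first level with $U_j\ge2\Lambda^*+2\ell$, if there is one. Since $U_1<1$ and $U_j\le10U_{j-1}$ for $j\ge2$, we have $U_{j^*}\lesssim\Lambda^*$. For $a\le1/2$ we have $P^*\ge e^{-2a\Lambda^*}\ge e^{-aU_{j^*}}$. For $a>1/2$ we have $e^{-2aU_{j^*}}\le e^{-2\ell}$.

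If there is no such level, take $j^*=J$. Then $\Lambda^*\ge T/3\ge U_J/3$. For $a\le4\ell/T$ we have $P^*\ge e^{-aT-a^2T}\ge c\,e^{-aU_J}$. For larger $a$ we have $e^{-2aU_J}\le e^{-2\ell}$.

In both of these cases $B(U_{j^*})\le CR^*+e^{-2\ell}F(x_0)\le C\bar R$. By (10), $v_{j^*}\le D(U_{j^*})/T\lesssim R^*$. ∎

### C.3 Proof for Lemma 3

Define
$$I_j=\frac1{\tau_j}\sum(1-P_j)\operatorname{Var}e=\sum\nu V_j\,\frac{1-P_j}{a\tau_j}.$$
By (3) and Lemma 1, $I_j\lesssim v_j$. Only coordinates with $a\tau_j\le2$ contribute to $v_j-v_{j-1}$. For these, (3) gives $1-P_j\ge a\tau_j/4$ and $V_j\ge(a\tau_j)^2/(16N)$. Thus
$$v_j-v_{j-1}\le64I_j.\tag{12}$$

Let $H=-\langle s,s'\rangle/\tau_j$ for one of the $\ell$ pairs of epochs, starting at $Y$. By (1), its conditional mean given the past is at most $I_j$. By (G1), $H\le I_j$ with conditional probability at least $c$. The minimum over the $\ell$ successive pairs is therefore at most $I_j$ w.h.p. This proves the first claim.

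For the second claim, Lemma 1 gives
$$P_j(1-P_j)^2\operatorname{Var}Y\le\frac{P_j}{1+P_j}(1-P_j)\operatorname{Var}e\le\tfrac12(1-P_j)\operatorname{Var}e .$$
Also $P_j(1-P_j)^2\le2a\tau_j$. Taking expectations in (1),
$$\mathbb EH\ge I_j/2-2B(U_{j-1}).$$
The coordinates are independent, and in each one $\operatorname{Var}s$ and $\operatorname{Var}s'$ are $\lesssim\zeta a\tau_j^2$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}H\le\frac2{\tau_j^2}\sum\big(\operatorname{Var}s\cdot\mathbb Es'^2+\operatorname{Var}s'\cdot\mathbb Es^2\big)\lesssim\zeta\,\mathbb E[F(s)+F(s')]\lesssim\zeta\big(B(U_{j-1})+v_j\big).$$
The last step holds because $s$ and $s'$ are differences of epoch boundaries. Apply (G1) to each pair and combine the result with (12). ∎

### C.4 Proof for Lemma 4

Condition on $X_i$ and put $b=AX_i$. The probes at $X_i$ are independent $\mathcal N(b,S/m)$ vectors, and they are independent of the later trajectory. An epoch $s$ of level $j$ has mean $-(1-P_j)P'X_i$ in each coordinate. Here $P'\in[0,1]$ is the contraction between $X_i$ and the start of the epoch.

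For the upper bound, note that $|\mathbb E\langle g,s\rangle|\le F(X_i)$. By Lemma 1,
$$\operatorname{Var}\langle g,s\rangle=\sum b^2\operatorname{Var}s+\frac{\mathbb E\,s^\top Ss}m\lesssim\zeta\big(F(X_i)+v_j\big).$$
Now apply (G1).

For the lower bound, let $G^\circ=\max_l|\langle b,s_l\rangle|$. Given the trajectory, let $s$ attain this maximum. By symmetry, each probe satisfies $|\langle g,s\rangle|\ge|\langle b,s\rangle|$ with probability at least $1/2$. So $G_{ij}\ge G^\circ$ w.h.p.

Put $\omega^2=\sum b^2\operatorname{Var}e$. Given the past, $\langle b,s_l\rangle$ is Gaussian with variance $\omega^2$. Its absolute value is at least $\omega/2$ with probability at least $1/2$. So $G^\circ\ge\omega/2$ w.h.p.

Given only $X_i$, the variance of $\langle b,s_1\rangle$ is at most $2\omega^2$. Hence, w.h.p.,
$$|\langle b,\mathbb Es_1\rangle|\le G^\circ+\sqrt2\,\ell\omega\le4\ell\,G_{ij}.$$
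Finally, $P_j\le e^{-a\Delta_j}$ implies $1-P_j\ge a\Delta_jP_j$. With $P'$ taken for the first epoch of the level,
$$|\langle b,\mathbb Es_1\rangle|=\sum aX_i^2P'(1-P_j)\ge\Delta_j\sum a^2X_i^2P'P_j\ge\tfrac12\tau_j\|AZ\|^2,$$
because $Z=P_j^{2\ell}P'X_i$ in each coordinate. ∎

## D Proof for Proposition 1

Run all $J$ levels with $N=T$, and take one probe $g_j$ at each checkpoint $X_j$. Save $X_0$ and its probe. On reaching $X_j$, replace the saved checkpoint $X_i$ and its probe if
$$\langle g_i+g_j,X_j-X_i\rangle<0 .$$
For each fixed pair $i<j$, given the trajectory, this statistic is Gaussian. Its mean is $F(X_j)-F(X_i)$ and its variance is at most $4\sigma^2(F(X_i)+F(X_j))/m$. So w.h.p., for all pairs, its error is at most
$$\frac{F(X_i)+F(X_j)}{4J}+\delta,\qquad\text{where }\delta\lesssim\sigma^2/T.$$
The winner of each comparison therefore has loss at most $(1+1/J)\min\{F(X_i),F(X_j)\}+2\delta$. After $J$ comparisons, the saved point satisfies
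$$F(X)\le3\min_jF(X_j)+6J\delta .$$
By Lemmas 1 and 2, $F(X_{j^*})\lesssim\bar R$, which completes the proof. ∎
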